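# How Many Bits Can a Symmetry Save? The Extremal Rate for Robust Invariant Prediction of Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois et al. showed that a compressor serving all tasks invariant under a group $G$ saves at most about $\log|G|$ bits. We determine how far this can be improved when the tasks are also robust to noise. The source is $n$ uniform bits, $G$ permutes and flips coordinates, the tasks have total influence at most 1, and each may incur excess squared error $\delta$. For fixed $k$, we find the smallest bit-rate allowed by any group of order at most $2(2n)^k$, up to $o(n)$ bits. It is given by an explicit curve, close to $(1-(2k+2)\delta)\,n$, which reaches zero exactly at $\delta=1/(2k+2)$. Groups built from BCH codes attain the curve, so a symmetry worth $O(\log n)$ bits for arbitrary tasks can be worth $\Omega(n)$ bits for robust ones. The matching lower bound holds for every group of order $o((n/\log n)^{k+1})$, abelian or not.

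## 1 Introduction

Data that is stored only for prediction does not have to be reconstructed. Dubois, Bloem-Reddy, Ullrich and Maddison [1] quantified the resulting gain for tasks with a known invariance: the compressor must store the equivalence class of the input, and can drop the rest.

For common symmetries this gain is small. An image with $n$ pixels has $O(n)$ cyclic translations, right-angle rotations and reflections, so ignoring them saves $O(\log n)$ bits. The bound cannot be improved for the set of all invariant tasks. That set, however, contains labels that change completely whenever one pixel changes. It is natural to hope that symmetry is worth much more once such labels are excluded.

We answer this question for the coin-flip source that [1] uses as an example. We keep only the invariant tasks that are no more sensitive to a random bit flip than a single coordinate is, and we measure their excess squared error. We then ask which group of a given polynomial size permits the lowest rate. In this setting, our contributions are:

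- **An example.** A group of order at most $2(2n)^k$ saves a linear number of bits at every fixed tolerance $0<\delta\le 1/(2k+2)$. At $\delta=1/(2k+2)$ it saves all of them, although a linear rate is needed without symmetry.
- **A matching lower bound.** For fixed $k$ and $\delta$, no group of order $o((n/\log n)^{k+1})$ improves on this example by more than $o(n)$ bits.
- **A reconstruction theorem.** For such groups, any representation that serves the tasks, together with an arbitrarily small constant fraction of random coordinates, reconstructs the input with mean squared error at most $(2k+2)\delta+o(1)$ per coordinate. The factor $2k+2$ is optimal.

The lower bound is the main result. It is a rate-distortion analogue of the Hamming bound that applies to nonabelian groups.

## 2 Rate-invariance background

A *representation* of a source $X$ is a random variable $Z$ drawn from a channel $p(Z\mid X)$, independently of the labels given $X$. Its rate is $\mathrm I[X;Z]$. This is a lower bound on the expected length of any prefix code that conveys $Z$, and it is achievable up to a logarithmic additive term with shared randomness [17].

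Let $M(X)$ be the orbit of $X$ under a finite group $G$. The Rate-Invariance theorem [1] says that excess log loss at most $\delta$ on all invariant tasks costs exactly $\max(0,\mathrm H[M(X)]-\delta)$ bits. For $n$ uniform bits, this is at least $n-\log_2|G|-\delta$.

## 3 Minimal bit-rate for robust invariant tasks

We define the distortion, state the extremal rate, and outline the lower bound. Full proofs are in Appendices A–C.

### 3.1 A distortion for robust tasks

Throughout, $X$ is uniform on $\{\pm1\}^n$ and $G$ is a group of signed permutation matrices. Let $X^{\oplus i}$ be $X$ with coordinate $i$ flipped. For a scalar or vector-valued function $f$ with Fourier coefficients $\hat f(S)$, put

$$\operatorname{Inf}(f)=\tfrac14\sum_i\mathbb E\|f(X)-f(X^{\oplus i})\|^2=\sum_S|S|\,\|\hat f(S)\|^2,$$

$$\operatorname{mmse}(f\mid Z)=\mathbb E\|f(X)-\mathbb E[f(X)\mid Z]\|^2 .$$

A single coordinate has $\operatorname{Inf}=1$.

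**Definition.** A *robust invariant task* is a real label $Y$ of finite variance whose conditional law given $X$ is $G$-invariant, and whose regression function $f(x)=\mathbb E[Y\mid X=x]$ has $\operatorname{Inf}(f)\le1$.

Under squared loss, the excess Bayes risk of predicting $Y$ from $Z$ is $\operatorname{mmse}(f\mid Z)$. As in [1], we take the worst case:

$$\operatorname{Dist}_G[Z]=\sup_{f\text{ invariant},\ \operatorname{Inf}(f)\le1}\operatorname{mmse}(f\mid Z),\qquad \operatorname{Rate}_G(\delta)=\inf_{\operatorname{Dist}_G[Z]\le\delta}\mathrm I[X;Z].$$

By scaling and summing over coordinates, $\operatorname{Dist}_G[Z]\le\delta$ is equivalent to

$$\operatorname{mmse}(F\mid Z)\le\delta\operatorname{Inf}(F)\quad\text{for every invariant vector-valued }F. \tag{1}$$

### 3.2 The extremal rate-invariance function

Let $h_2$ be the binary entropy and let $\psi(q)=1-h_2\big(\frac{1-\sqrt q}2\big)$. This is the information that a fair bit shares with a copy of correlation $\sqrt q$. Define

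$$R_d(\delta)=\min\big\{\mathbb E\,\psi(q):\ q\text{ a random variable in }[0,1],\ \ \mathbb E\,q^d\ge1-d\delta\big\}.$$

In the next three theorems, the integer $k\ge0$ and the tolerance $\delta\ge0$ are fixed, and $d=2k+2$.

**Theorem 1 (Lower bound).** If $|G_n|=o\big((n/\log n)^{k+1}\big)$, then
$$\operatorname{Rate}_{G_n}(\delta)\ge nR_d(\delta)-o(n).$$

**Theorem 2 (Attainment).** For every $n\ge2$ there is a group $G$ of order at most $2(2n)^k$, independent of $\delta$, with $\operatorname{Rate}_G(\delta)\le nR_d(\delta)$.

In particular, for every non-integer $\kappa>0$,

$$\lim_{n\to\infty}\ \frac1n\min_{|G|\le n^\kappa}\operatorname{Rate}_G(\delta)=R_{2\lfloor\kappa\rfloor+2}(\delta).$$

The value of symmetry therefore grows in steps. To first order, a budget of $n^{1.99}$ transformations is no better than a budget of $4n$.

The curve vanishes for $\delta\ge1/d$. For $\delta\le1/d$,

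$$c_d\,(1-d\delta)\le R_d(\delta)\le1-d\delta,\qquad c_d=\inf_{0<q\le1}\frac{\psi(q)}{q^d}\ge\frac1{2\ln2}.$$

The upper bound takes $q\in\{0,1\}$, and the bound on $c_d$ follows from (2) below. Numerically $c_2\approx0.994$, and $c_d$ is nondecreasing in $d$, so the curve is almost a straight line.

The lower bound reflects the fact that these tasks nearly force reconstruction. Let $B_t$ contain each coordinate with probability $t$, independently of everything else, and write $Z_t=(Z,B_t,X_{B_t})$.

**Theorem 3 (Prediction implies reconstruction).** Let $G_n$ be as in Theorem 1, and let $Z=Z^{(n)}$ satisfy $\operatorname{Dist}_{G_n}[Z]\le\delta$. For every fixed $\varepsilon\in(0,1)$,
$$\limsup_{n\to\infty}\tfrac1n\operatorname{mmse}(X\mid Z_\varepsilon)\le d\delta .$$
For $\delta\le1/d$, the groups of Theorem 2 admit such a $Z$ with $\frac1n\operatorname{mmse}(X\mid Z_\varepsilon)=(1-\varepsilon)d\delta$.

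### 3.3 A worst-case robust task

In [1] the worst task is the orbit itself. We need a robust substitute. Suppose that $Z$ leaves too much uncertainty about $X$ in some invariant subspace of linear dimension. The argument has three steps.

1. Take the least $j\le k+1$ for which a constant share of the $j$-th tensor power of that subspace has orbits spanning far fewer than $n^j$ dimensions.
2. Put the orbit of that share of $X^{\otimes j}$ in the columns of a matrix $A$, and use the task $\Psi=(AA^\top)^{1/2}$. It is invariant, and its influence is at most $2j$ times its squared norm.
3. Show that $Z$ predicts $\Psi$ no better than it would predict a product of $2j$ independently observed directions. The minimality of $j$ is what makes all $2j$ factors count.

This contradicts (1). The resulting bound on the spectrum of the posterior covariance gives Theorems 1 and 3.

## 4 Compressors that attain the bound

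The group in Theorem 2 flips signs according to the dual of an extended BCH code. Its invariant functions contain no monomials of degree $1,\dots,d-1$. The compressor draws $q$ from the optimal law in $R_d(\delta)$, and outputs $q$ with a noisy copy of $X$ of correlation $\sqrt q$.

**What is the rate without symmetry?** For the trivial group and $\delta\le1$, it is exactly $n\psi(1-\delta)$ (Appendix B). At $\delta=1/4$ this is about $0.645\,n$, whereas a group of order at most $4n$ brings the rate to zero.

**Do ordinary translations give large gains?** Yes. If $G$ permutes the coordinates transitively, the linear part of an invariant function is a multiple of $\sum_ix_i$. The terms of higher degree have squared norm at most $\operatorname{Inf}(f)/2$. Storing the number of heads therefore gives $\operatorname{Rate}_G(1/2)\le\log_2(n+1)$, against about $0.399\,n$ without symmetry. On the other hand, Theorem 1 shows that every group of order $O(n)$ needs a linear rate for $\delta<1/4$.

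**Does the lower bound apply to classification?** Suppose that every invariant label in $\{\pm1\}$ with conditional mean $f$ has excess log loss at most $\frac\delta2\operatorname{Inf}(f)$ nats. By Pinsker's inequality this excess is at least $\frac12\operatorname{mmse}(f\mid Z)$. After scaling we obtain (1), so the same lower bound on $\mathrm I[X;Z]$ holds.

## 5 Related work

**Task-centric compression.** The framework and the worst-case distortion are from [1]. Furutanpey and Bunte [4] study how the rate depends on a finite family of tasks. Our robustness condition is of the type used by Johnson, El Hanchi and Maddison [2], following HaoChen et al. [3]. For a given augmentation, [2] finds the best features of a given dimension for linear predictors. We count bits, allow arbitrary predictors, and optimize over the symmetry.

**Codes.** The group in Theorem 2 is classical [5, 6]. Khot and Naor [7] used the Fourier gap of such quotients to prove Poincaré inequalities, and the zero-rate endpoint of Theorem 2 is an instance of their argument. Conversely, the size bound for $d$-wise independent sets [6], applied to an orbit, shows that a group as in Theorem 1 has a nonconstant invariant of degree at most $d$. This implies that the rate is nonzero for $\delta<1/d$, but gives no growth with $n$. We know of no earlier linear lower bound in this range.

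**Orbit recovery.** Edidin and Katz [8] and Blum-Smith and Derksen [9] bound the degree of the invariants that determine a generic orbit. The bound in [9] doubles a degree, as ours does. Those results assume exact values of the invariants, whereas we allow constant relative error as $n\to\infty$.

**Tools.** The square root of a Gram matrix is a known Lipschitz invariant [10, 11, 12]. Revealing random coordinates to decorrelate a posterior is the pinning method [13, 14]. Lemma 7 uses the greedy approximation and energy increment of weak regularity [15]. Sequential mean squared error is used to bound binary entropies in [16].

## 6 Discussion and outlook

For robust tasks on random bits, a small symmetry group can save far more than the logarithm of its order. Its effect is nevertheless limited: a group of order $O(n^k)$ multiplies the tolerable reconstruction error by at most $2k+2$.

There are several limitations. The source is uniform, $k$ is fixed, and the proof gives no explicit bound on the $o(n)$ term. The matching upper bound is for squared loss. We do not determine the extremal rate for budgets between about $(n/\log n)^{k+1}$ and $2(2n)^{k+1}$. Finally, the extremal groups flip signs, and groups that only permute coordinates may be weaker. For cyclic shifts, we locate the tolerance at which the rate stops being linear only within $[1/4,1/2]$.

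# Appendix

## A Preliminaries

### A.1 Notation

For matrices, $\|\cdot\|_1$ is the trace norm, $\|\cdot\|_2$ is the Frobenius norm, and $\preceq$ is the positive semidefinite (PSD) order. Scalar functions act on symmetric matrices through their eigenvalues. We write $\mathbb E_g$ for the uniform average over $G$, and $g$ acts on $l$-tensors as $g^{\otimes l}$. We put $u=X/\sqrt n$ and $r=k+1$, so that $d=2r$.

We use two scalar facts for $q\in[0,1]$. First, $(1-q^s)/s$ is nonincreasing in the integer $s\ge1$. Second,

$$\psi(q)=\frac1{\ln2}\sum_{i\ge1}\frac{q^i}{2i(2i-1)}, \tag{2}$$

so $\psi$ is increasing and convex.

### A.2 Standard inequalities

**(F1)** [10] For real matrices of the same shape, $\|(AA^\top)^{1/2}-(A'A'^\top)^{1/2}\|_2\le\sqrt2\,\|A-A'\|_2$.

**(F2)** [18] For PSD matrices, $\|A^{1/2}-A'^{1/2}\|_2^2\le\|A-A'\|_1$.

**(F3)** If $A,A'$ are symmetric and $f$ is $c$-Lipschitz on an interval containing their spectra, then $\|f(A)-f(A')\|_2\le c\|A-A'\|_2$. This follows by expanding in the two eigenbases.

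**(F4)** (Weyl's majorant theorem [19, §II.3].) Let $\theta:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $s\mapsto\theta(e^s)$ convex. If $T$ is triangular, then $\sum_i\theta(T_{ii}^2)\le\operatorname{tr}\theta(TT^\top)$.

**(F5)** Let $J$ be a discrete random variable, arbitrarily coupled with $X$, and let $V_J$ be an $n\times n$ matrix of operator norm at most 1 determined by $J$. Then
$$\mathbb E[X^\top V_JX-\operatorname{tr}V_J]\le O\big(\sqrt{n\,\mathrm H[J]}\big).$$
Indeed, for fixed $V$ the Hanson–Wright inequality [20] gives $\Pr(|X^\top VX-\operatorname{tr}V|>s)\le2e^{-c\min(s^2/n,\,s)}$. This variable is centered and bounded by $2n$, so it is sub-Gaussian with variance proxy $O(n)$. The variational formula for relative entropy then gives the bound, as in [21].

## B Proofs: achievable bit-rate

**Lemma 4.** Suppose that all nonconstant monomials of all $G$-invariant functions have degree at least $e$. Let $q\in[0,1]$ be independent of $X$ with $\mathbb Eq^e\ge1-e\delta$. Let $Z$ consist of $q$ and a copy of $X$ with each bit flipped independently with probability $(1-\sqrt q)/2$. Then $\operatorname{Dist}_G[Z]\le\delta$ and $\mathrm I[X;Z]=n\,\mathbb E\psi(q)$.

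*Proof.* Given $q$, the channel consists of $n$ independent binary symmetric channels, which gives the rate. For invariant $f$,
$$\operatorname{mmse}(f\mid Z)=\sum_{|S|\ge e}\hat f(S)^2\,(1-\mathbb Eq^{|S|})\le\frac{1-\mathbb Eq^e}{e}\sum_S|S|\hat f(S)^2\le\delta\operatorname{Inf}(f).\qquad\square$$

**Proof of Theorem 2.** Let $m=\lceil\log_2n\rceil$ and take distinct $a_1,\dots,a_n\in\mathbb F_{2^m}$. Let $G$ consist of the diagonal matrices with entries
$$(-1)^{c_0+\operatorname{Tr}(\sum_{l=1}^kc_la_i^{2l-1})},\qquad c_0\in\mathbb F_2,\quad c_1,\dots,c_k\in\mathbb F_{2^m}.$$
Then $|G|\le2(2n)^k$. Each monomial $x_S$ is an eigenfunction of every element of $G$, so invariant functions contain only invariant monomials.

Put $\pi_s=\sum_{i\in S}a_i^s$, with $0^0=1$. The trace form is nondegenerate, so invariance of $x_S$ forces $\pi_0=0$ and $\pi_{2l-1}=0$ for $l\le k$. Since $\pi_{2s}=\pi_s^2$, all of $\pi_0,\dots,\pi_{2k}$ vanish. Any $2k+1$ or fewer of the vectors $(1,a_i,\dots,a_i^{2k})$ are linearly independent. Hence $S$ is empty or $|S|\ge d$. Apply Lemma 4 with $e=d$. $\square$

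Taking $q=0$ with probability $d\delta$, and $q=1$ otherwise, proves the last sentence of Theorem 3.

For the trivial group, Lemma 4 with $e=1$ and $q=1-\delta$ gives rate $n\psi(1-\delta)$. Conversely, each coordinate is then a task. By convexity,
$$\mathrm I[X;Z]\ge\sum_i\mathrm I[X_i;Z]=\sum_i\mathbb E\,\psi(\mathbb E[X_i\mid Z]^2)\ge n\psi(1-\delta).$$

## C Proofs: optimal bit-rate

Fix $\gamma\in(0,1)$, groups $G=G_n$ as in Theorem 1, and representations $Z=Z^{(n)}$ satisfying (1). All asymptotics are for $n\to\infty$ with $k,\delta,\gamma$ fixed. Put $\nu=\lceil|G|^{1/r}\rceil$. Then
$$\nu^r\ge|G|,\qquad\nu\log n=o(n),\qquad\log|G|=O(\log n).$$

Let $D$ be any deterministic orthogonal projector. Applying (F5), with $J$ the maximizing element and sign, gives

$$\mathbb E\max_g\big|\operatorname{tr}\big(gD(uu^\top-I/n)\big)\big|=O\big(\sqrt{\log n/n}\big)=o(\nu^{-1/2}). \tag{3}$$

### C.1 Revealing a few coordinates

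**Lemma 5.** There is $t\in[0,\gamma]$ such that $\tilde Z=Z_t$, $\bar u=\mathbb E[u\mid\tilde Z]$ and $\Sigma=\operatorname{Cov}(X\mid\tilde Z)$ satisfy the following for $1\le l\le r$.

(a) $\operatorname{mmse}(u^{\otimes l}\mid Z_t)-\operatorname{mmse}(u^{\otimes l}\mid Z_{t'})\le r(t'-t)/\gamma$ for all $t'\in[t,1]$.

(b) $\mathbb E\|\Sigma\|_2^2\le rn/\gamma$.

(c) $\mathbb E\|\mathbb E[u^{\otimes l}\mid\tilde Z]-\bar u^{\otimes l}\|^2=o(1)$.

*Proof.* Each $\operatorname{mmse}(u^{\otimes l}\mid Z_t)$ is a nonincreasing polynomial in $t\in[0,1]$, with values in $[0,1]$. Choose $t$ to minimize
$$\sum_{l=1}^r\operatorname{mmse}(u^{\otimes l}\mid Z_t)+rt/\gamma .$$
Comparison with $0$ gives $t\le\gamma$, and comparison with $t'$ gives (a).

Let $\xi=X-\mathbb E[X\mid\tilde Z]$. If $X_i$ is revealed as well, correcting the estimate of $X$ by $\xi_i\Sigma e_i$ lowers its error by $(2-\Sigma_{ii})\|\Sigma e_i\|^2\ge\|\Sigma e_i\|^2$. Revealing each coordinate with an extra probability $\eta$ thus lowers $\operatorname{mmse}(X\mid\tilde Z)$ by at least $\eta\,\mathbb E\|\Sigma\|_2^2-O_n(\eta^2)$. By (a) with $l=1$, the decrease is at most $nr\eta/\gamma$. Letting $\eta\to0$ proves (b).

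Let $u'$ be a conditionally independent copy of $u$ given $\tilde Z$. The quantity in (c) equals
$$\mathbb E\big[\langle u,u'\rangle^l-2\langle u,\bar u\rangle^l+\langle\bar u,\bar u\rangle^l\big].$$
The three inner products lie in $[-1,1]$. The differences $\langle u,u'-\bar u\rangle$ and $\langle u-\bar u,\bar u\rangle$ have second moments at most $\mathbb E\|\Sigma\|_2/n=o(1)$. This proves (c). $\square$

### C.2 Summarizing the posterior covariance

A *summary* is a discrete function $L$ of $\tilde Z$ with $\mathrm H[L]=o(n)$. Define
$$C_L=\mathbb E[\Sigma\mid L],\qquad\sigma_L=\mathbb E[\bar u\bar u^\top\mid L],\qquad Q_L=(I-C_L)_+ .$$
Then $0\preceq Q_L\preceq I$. The eigenvalues of $Q_L$ will play the role of $q$.

**Lemma 6.** Every summary satisfies:

(a) $\mathbb E\|n\sigma_L-Q_L\|_1=o(n)$.

(b) $\operatorname{mmse}(X\mid\tilde Z)\le n-\mathbb E\operatorname{tr}Q_L+o(n)$.

(c) $\mathrm I[X;Z]\ge\mathbb E\operatorname{tr}\psi(Q_L)-\gamma n-o(n)$.

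*Proof.* Let $\Delta=I-\mathbb E[XX^\top\mid L]$. By (F5) with $V_L=-\operatorname{sign}\Delta$, we have $\mathbb E\|\Delta\|_1=o(n)$. Since $I-C_L=n\sigma_L+\Delta\succeq\Delta$, we have $\operatorname{tr}(C_L-I)_+\le\|\Delta\|_1$. The identity $Q_L=I-C_L+(C_L-I)_+$ now gives (a) and (b).

For (c), let $\theta(v)=1-\psi(1-v)$ on $[0,1]$, and $\theta(v)=1+\frac12\log_2v$ for $v\ge1$. On $[0,1]$, the function $\theta$ is increasing and concave, and $\theta(v)$ is the entropy of a $\pm1$ variable of variance $v$. By (2),
$$v\,\theta'(v)=\frac1{2\ln2}\Big(1-\sum_{i\ge1}\frac{2(1-v)^i}{4i^2-1}\Big)\qquad(0<v\le1).$$
This increases to $1/(2\ln2)$, which is the value of $v\theta'(v)$ for $v\ge1$. Hence $\theta(e^s)$ is convex.

Condition on $L=\ell$. The vector $\xi$ then has covariance $C_\ell$. Gram–Schmidt gives $C_\ell=TT^\top$ with $T$ triangular, where $T_{ii}^2$ is the error of the best linear prediction of $\xi_i$ from $\xi_{<i}$. This error is at least the mean of $\operatorname{Var}(X_i\mid X_{<i},\tilde Z)$. The chain rule, Jensen's inequality and (F4) give
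$$\mathrm H[X\mid\tilde Z,L=\ell]\le\sum_i\theta(T_{ii}^2)\le\operatorname{tr}\theta(C_\ell)\le n-\operatorname{tr}\psi(Q_\ell)+\operatorname{tr}(C_\ell-I)_+ .$$
Average over $\ell$, and use $\mathrm I[X;\tilde Z]\le\mathrm I[X;Z]+\gamma n$. $\square$

Later we choose a subspace that depends on $L$, and we need to refine $L$ for that subspace. The next lemma lets us do so without materially changing $Q_L$.

**Lemma 7.** There is a summary $L$ such that, for every sequence of orthogonal projectors $D$, some summary $L'$ satisfies:

(a) $\mathbb E\|Q_{L'}-Q_L\|_2^2=o(n)$.

(b) $\mathbb E\max_g|\operatorname{tr}(gD(\bar u\bar u^\top-\sigma_{L'}))|=o(\nu^{-1/2})$.

*Proof.* Put
$$\alpha=\Big(\frac{\log n}{n\nu}\Big)^{1/4},\qquad b=\Big(1+\frac r{\gamma\alpha^2}\Big)\log_2(2|G|+1).$$
Since $\nu\log n=o(n)$, we have $\alpha=o(\nu^{-1/2})$ and $b=o(n)$. Among discrete functions of $\tilde Z$, choose $L$ within $1/n$ of the supremum of
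$$\mathbb E\|C_L\|_2^2/n-\mathrm H[L]/\sqrt{nb}.$$
The first term lies in $[0,r/\gamma]$ by Lemma 5(b). Comparison with a constant function gives $\mathrm H[L]=O(\sqrt{nb})=o(n)$.

Given $D$, approximate $\Sigma$ greedily, starting from $\hat\Sigma=0$. While some $g\in G$ and sign $s$ satisfy $s\operatorname{tr}(gD(\Sigma-\hat\Sigma))>\alpha n$, take the first such pair and add $s\alpha(gD)^\top$ to $\hat\Sigma$. Each step lowers $\|\Sigma-\hat\Sigma\|_2^2$ by at least $\alpha^2n$, so the expected number of steps is at most $r/(\gamma\alpha^2)$. The list $J$ of chosen pairs, followed by a stop symbol, therefore has entropy at most $b$.

Let $L'=(L,J)$. By the choice of $L$,
$$\mathbb E\|C_{L'}-C_L\|_2^2=\mathbb E\|C_{L'}\|_2^2-\mathbb E\|C_L\|_2^2\le\sqrt{nb}+1 .$$
With (F3), this gives (a).

The final $\hat\Sigma$ is a function of $L'$, so $|\operatorname{tr}(gD(\Sigma-C_{L'}))|\le2\alpha n$ for all $g$. Now (b) follows from (3) and the identity
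$$\bar u\bar u^\top-\sigma_{L'}=\mathbb E[uu^\top-I/n\mid\tilde Z]-\mathbb E[uu^\top-I/n\mid L']-(\Sigma-C_{L'})/n.\qquad\square$$

### C.3 The spectral bound

**Proposition 8.** For $L$ as in Lemma 7 and all large $n$,
$$\tfrac1n\,\mathbb E\operatorname{tr}Q_L^d\ge1-d\delta-2\gamma .$$

*Proof.* Suppose not, and pass to a subsequence on which the bound fails. The matrix
$$\Theta=\mathbb E_g\,g\,(I-\mathbb EQ_L^d)\,g^\top$$
commutes with $G$, satisfies $0\preceq\Theta\preceq I$, and has trace above $(d\delta+2\gamma)n$. Let $D$ project onto its eigenspaces with eigenvalue at least $d\delta+\gamma$. Then $D$ commutes with $G$ and has rank at least $\gamma n$. Take $L'$ from Lemma 7, and write $Q=Q_{L'}$.

**Step 1: choosing the degree.** For $a:G\to\mathbb R$, define the $G\times G$ matrix
$$\operatorname{Gr}(a)=\big(a(g^{-1}h)/|G|\big)_{g,h}.$$
Products of these matrices correspond to the convolution $(a*a')(g)=\mathbb E_h\,a(h)a'(h^{-1}g)$. Let $\|a\|_{(l)}$ be the sum of the $\nu^l$ largest singular values of $\operatorname{Gr}(a)$, or of all of them if there are fewer. This is a norm.

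For a PSD matrix $\rho$ of trace at most 1, put $\chi_\rho(g)=\operatorname{tr}(gD\rho)$, and let $\chi=\chi_{I/n}$. The matrix $(\chi_\rho(g^{-1}h))_{g,h}$ is the Gram matrix of the elements $gD\rho^{1/2}$. It is therefore PSD, with diagonal entries at most 1. By the Schur product theorem, $\operatorname{Gr}(\chi_{\rho_1}\cdots\chi_{\rho_l})$ is PSD, has trace at most 1, and is monotone in each $\rho_i$.

Pass to a further subsequence on which $\|\chi^l\|_{(l)}$ converges for each $1\le l\le r$. Since $\nu^r\ge|G|$, we have $\|\chi^r\|_{(r)}=\chi(1)^r\ge\gamma^r$. Let $j\le r$ be the least index with a positive limit, and call that limit $\omega$.

Call a random PSD matrix $\rho$ *admissible* if $\rho\preceq\mathbb E[uu^\top\mid\mathcal F]$ for some $\sigma$-field $\mathcal F$. The matrices $I/n$, $uu^\top$, $\bar u\bar u^\top$ and $\sigma_{L'}$ are admissible.

*Claim.* Let $\rho_i,\rho_i'$ be admissible, with $\mathbb E\|\chi_{\rho_i}-\chi_{\rho'_i}\|_\infty=o(\nu^{-1/2})$. Then

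$$\mathbb E\Big\|\prod_{i=1}^l\chi_{\rho_i}-\prod_{i=1}^l\chi_{\rho_i'}\Big\|_{(l)}=o(1)\qquad(1\le l\le j). \tag{4}$$

Moreover, for any admissible $\rho_i$,

$$\mathbb E\Big\|\prod_{i=1}^l\chi_{\rho_i}\Big\|_{(l)}=o(1)\qquad(1\le l<j). \tag{5}$$

We prove both by induction on $l$. The difference in (4) telescopes into $l$ terms $ae$, where $a$ is a product of $l-1$ admissible factors and $e=\chi_{\rho_i}-\chi_{\rho_i'}$. Split $\operatorname{Gr}(a)=M_1+M_2$, where $M_1$ is the spectral part for the $\nu^{l-1}$ largest eigenvalues. If $l=1$, take $M_1=0$ instead. In both cases $\|M_2\|_2\le\nu^{-(l-1)/2}$. Also $\mathbb E\operatorname{tr}M_1=o(1)$, by (5) at level $l-1$ when $l\ge2$.

The matrix $\operatorname{Gr}(ae)$ is the entrywise product of $M_1+M_2$ with $(e(g^{-1}h))_{g,h}$. The latter is a difference of two PSD matrices with diagonals at most 1. So the part coming from $M_1$ has trace norm at most $2\operatorname{tr}M_1$. The part coming from $M_2$ has Frobenius norm at most $\|e\|_\infty\|M_2\|_2$. Therefore
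$$\|ae\|_{(l)}\le2\operatorname{tr}M_1+\sqrt\nu\,\|e\|_\infty,$$
which proves (4) at level $l$.

For (5), monotonicity lets us assume $\rho_i=\mathbb E[uu^\top\mid\mathcal F_i]$. By (3) and Jensen's inequality, (4) applies with $\rho_i'=I/n$. Finally $\|\chi^l\|_{(l)}\to0$, because $l<j$. The claim is proved.

**Step 2: choosing a part of the tensor power.** Consider the spectral projector of $\operatorname{Gr}(\chi^j)$ onto the eigenvalues that are at least $\omega/(2\nu^j)$. Its rank is at most $2\nu^j/\omega$. These eigenvalues have sum $w\ge\omega/2-o(1)$.

The projector is a polynomial in $\operatorname{Gr}(\chi^j)$, and $\chi$ is a class function. So the projector equals $\operatorname{Gr}(p)$ for a real class function $p$ with $p*p=p$ and $p(g^{-1})=p(g)$. It follows that
$$P=\big(\mathbb E_g\,p(g)\,g^{\otimes j}\big)D^{\otimes j}$$
is an orthogonal projector that commutes with $G$, and that $P\preceq D^{\otimes j}$.

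For a vector or matrix $V$ with $n^j$ rows, let $A(V)$ be the matrix whose column $g$ is $gPV/\sqrt{|G|}$, flattened to a vector. For square $V$, put
$$\mathcal N(V)=\big(\operatorname{tr}(g^{-1}hPV)/|G|\big)_{g,h}.$$
Direct computation gives
$$A(V)^\top A(V')=\mathcal N(V'V^\top),\qquad\operatorname{tr}\mathcal N(V)=\operatorname{tr}(PV),\qquad\mathcal N(\rho^{\otimes j})=\operatorname{Gr}(\chi_\rho^j)\operatorname{Gr}(p).$$
Thus $\mathcal N$ preserves positivity, and does not increase the trace norm of symmetric matrices.

Put $K=\mathcal N(I/n^j)$, so that $\operatorname{tr}K=n^{-j}\operatorname{tr}P=w$. Put $A=A(u^{\otimes j})$. From now on, a bar denotes conditional expectation given $\tilde Z$. We claim that

$$\mathbb E\|A^\top A-K\|_1=o(1),\qquad\mathbb E\|\bar A^\top\bar A-\mathcal N(Q^{\otimes j}/n^j)\|_1=o(1). \tag{6}$$

The rank bound on $\operatorname{Gr}(p)$ gives $\|\operatorname{Gr}(a)\operatorname{Gr}(p)\|_1=O(\|a\|_{(j)})$. The first estimate then follows from (3) and (4).

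For the second, Lemma 5(c) replaces $\bar A^\top\bar A$ by $\mathcal N((\bar u\bar u^\top)^{\otimes j})$. Next, Lemma 7(b) and (4) replace $\bar u\bar u^\top$ by $\sigma_{L'}$. Finally, Lemma 6(a) replaces $\sigma_{L'}$ by $Q/n$. Each replacement costs $o(1)$ in expected trace norm.

**Step 3: the task.** Let $\Psi=(AA^\top)^{1/2}$. Replacing $X$ by $gX$ permutes the columns of $A$, so $\Psi$ is invariant. We have $\|\Psi\|_2=\|A\|_2\le1$, and (6) gives $\mathbb E\|\Psi\|_2^2=w+o(1)$.

The entries of $A$ are polynomials of degree at most $j$. By (F1),
$$\operatorname{Inf}(\Psi)\le2\operatorname{Inf}(A)\le2j\,\mathbb E\|A\|_2^2=2jw+o(1).$$
Since $\tilde Z$ contains $Z$, inequality (1) gives

$$w-\mathbb E\|\bar\Psi\|_2^2\le2j\delta w+o(1). \tag{7}$$

**Step 4: the posterior noise is invisible to an independent copy.** Let $X'$ be a conditionally independent copy of $X$ given $\tilde Z$. Let $A'$ and $\Psi'$ be the corresponding matrices, and let $\Pi'$ project onto their common range. That range is $G$-invariant, so $\Pi'$ commutes with $G$. Also $\Pi'\preceq P$, and $\operatorname{rank}\Pi'\le\operatorname{rank}\operatorname{Gr}(p)=O(\nu^j)$. We show that

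$$\mathbb E\|\Pi'(A-\bar A)\|_2^2=o(1). \tag{8}$$

Write $\Phi=u^{\otimes j}$ and $\Gamma=\mathbb E[\Pi'\mid\tilde Z]\preceq I$. The left side of (8) equals $\mathbb E\|\Gamma^{1/2}(\Phi-\bar\Phi)\|^2$.

Fix $\eta\in(0,1)$. Reveal $X$ on $j$ further independent random sets, each containing every coordinate with probability $\eta$. Let $v_i$ be $u/\eta$ on the $i$-th set and zero elsewhere. Let $\Phi^+$ be the conditional mean of $\Phi$ given $\tilde Z$ and these observations. By orthogonality,
$$\begin{aligned}\mathbb E\|\Gamma^{1/2}(\Phi-\bar\Phi)\|^2&=\mathbb E\|\Gamma^{1/2}(\Phi-\Phi^+)\|^2+\mathbb E\|\Gamma^{1/2}(\Phi^+-\bar\Phi)\|^2\\&\le\mathbb E\|\Gamma^{1/2}(\Phi-v_1\otimes\dots\otimes v_j)\|^2+rj\eta/\gamma.\end{aligned}$$
The inequality uses the optimality of $\Phi^+$ and Lemma 5(a).

Given $X$ and $\tilde Z$, the $v_i$ are independent, with mean $u$ and second moment $uu^\top+(\eta^{-1}-1)I/n$. The last expectation is therefore a sum, over nonempty sets of tensor positions, of terms
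$$(\eta^{-1}-1)^l\;\mathbb E\operatorname{tr}(\Pi'\tau).$$
Here $l$ is the size of the set, and $\tau$ has $I/n$ in those $l$ positions and $uu^\top$ in the other $s=j-l$ positions.

Since $\Pi'\preceq D^{\otimes j}$ commutes with $G$, we may replace $\tau$ by $T\otimes(D/n)^{\otimes l}$, up to the order of the factors, where
$$T=\mathbb E_g\,(gDuu^\top Dg^\top)^{\otimes s}.$$
The nonzero eigenvalues of $T$ are those of the Gram matrix $\operatorname{Gr}(\chi_{uu^\top}^s)$. All but the largest $\nu^s$ of them are at most $\nu^{-s}$. For $s\ge1$ we get
$$\operatorname{tr}(\Pi'\tau)\le\|\chi_{uu^\top}^s\|_{(s)}+\operatorname{rank}(\Pi')\,\nu^{-s}n^{-l}.$$
For $s=0$, the second term alone is an upper bound. The first term has expectation $o(1)$ by (5), since $s<j$. The second is $O((\nu/n)^l)=o(1)$. Letting $n\to\infty$ and then $\eta\to0$ proves (8).

**Step 5: bounding the predictable part of the task.** Let $U=A(A^\top A)^{-1/2}$, with the inverse taken on the range. Then $U$ has operator norm at most 1, $A=U(A^\top A)^{1/2}$ and $\Psi=AU^\top$. Put $W=\bar U^\top\bar U$, so that $0\preceq W\preceq I$. By (8) and $\Psi'=\Pi'\Psi'$,
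$$\mathbb E\|\bar\Psi\|_2^2=\mathbb E\langle\Psi',AU^\top\rangle=\mathbb E\langle\Psi',\bar AU^\top\rangle+o(1)=\mathbb E\langle\bar\Psi,\bar A\bar U^\top\rangle+o(1).$$
Using $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$, we obtain
$$\mathbb E\|\bar\Psi\|_2^2\le\beta+o(1),\qquad\beta:=\mathbb E\|\bar A\bar U^\top\|_2^2=\mathbb E\operatorname{tr}(\bar A^\top\bar A\,W).$$

We next check that $W$ commutes with $K$. Let $\lambda_g$ be left translation on $\mathbb R^G$. Then $gA=A\lambda_g$, hence $gU=U\lambda_g$ and $g\bar U=\bar U\lambda_g$. So $W$ commutes with every $\lambda_g$. On the other hand, $K=\operatorname{Gr}(a)$ for the class function $a=\chi^j*p$, and therefore $K=\mathbb E_g\,a(g^{-1})\lambda_g$.

We now evaluate $\beta$ in two ways. The second estimate in (6) gives
$$\beta=\mathbb E\operatorname{tr}\big(\mathcal N(Q^{\otimes j}/n^j)\,W\big)+o(1).$$
The first estimate in (6) and (F2) give $\mathbb E\|A-UK^{1/2}\|_2^2=o(1)$. By Jensen's inequality, $\mathbb E\|\bar A-\bar UK^{1/2}\|_2^2=o(1)$. Hence
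$$\beta=\mathbb E\operatorname{tr}(K^{1/2}WK^{1/2}W)+o(1)=\mathbb E\operatorname{tr}(WKW)+o(1).$$

Finally, expand a square:
$$0\le n^{-j}\|A(Q^{\otimes j})-A(I)W\|_2^2=n^{-j}\operatorname{tr}\big(P(Q^2)^{\otimes j}\big)-2\operatorname{tr}\big(\mathcal N(Q^{\otimes j}/n^j)W\big)+\operatorname{tr}(WKW).$$
The last two terms have total expectation $-\beta+o(1)$. We conclude that

$$\mathbb E\|\bar\Psi\|_2^2\le n^{-j}\,\mathbb E\operatorname{tr}\big(P(Q^2)^{\otimes j}\big)+o(1). \tag{9}$$

**Step 6: the contradiction.** Let $[V]_i$ denote $V$ acting on the $i$-th tensor factor. Apply the AM–GM inequality in an eigenbasis of $Q$, and use $2j\le d$:
$$I-(Q^2)^{\otimes j}\ \succeq\ \frac1j\sum_{i=1}^j[I-Q^{2j}]_i\ \succeq\ \frac2d\sum_{i=1}^j[I-Q^d]_i .$$
By Lemma 7(a) and (F3),
$$\mathbb E\|Q^d-Q_L^d\|_1\le d\sqrt n\;\mathbb E\|Q-Q_L\|_2=o(n).$$
Because $P$ commutes with $G$ and $P\preceq D^{\otimes j}$,
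$$\operatorname{tr}\big(P[I-\mathbb EQ_L^d]_i\big)=\operatorname{tr}(P[\Theta]_i)\ge(d\delta+\gamma)\operatorname{tr}P .$$
Combining these three facts with (9) and $w=n^{-j}\operatorname{tr}P$ gives
$$w-\mathbb E\|\bar\Psi\|_2^2\ge\frac{2j}d(d\delta+\gamma)\,w-o(1).$$
Together with (7), this forces $w=o(1)$. But $w\ge\omega/2-o(1)$ with $\omega>0$, a contradiction. $\square$

### C.4 Theorems 1 and 3

**Proof of Theorem 1.** For each $n$, take a feasible $Z$ whose rate is within one bit of $\operatorname{Rate}_{G_n}(\delta)$. Let $q$ be a uniformly chosen eigenvalue of the random matrix $Q_L$. Proposition 8 gives $\mathbb Eq^d\ge1-d(\delta+2\gamma/d)$ for large $n$. By Lemma 6(c),
$$\liminf_{n\to\infty}\tfrac1n\operatorname{Rate}_{G_n}(\delta)\ge R_d(\delta+2\gamma/d)-\gamma .$$
The function $R_d$ is lower semicontinuous, because $\psi$ and $q^d$ are continuous and the laws on $[0,1]$ form a weakly compact set. Let $\gamma\to0$. $\square$

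**Proof of Theorem 3.** Take $\gamma\le\varepsilon$, so that $t\le\varepsilon$. Since $Q_L\succeq Q_L^d$, Lemma 6(b) and Proposition 8 give
$$\tfrac1n\operatorname{mmse}(X\mid Z_\varepsilon)\le\tfrac1n\operatorname{mmse}(X\mid\tilde Z)\le d\delta+2\gamma+o(1).$$
Let $n\to\infty$ and then $\gamma\to0$. The matching example was given in Appendix B. $\square$
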